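\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bmm}{\mathbf{m}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bet}{\boldsymbol{\eta}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\Reg}{\mathbf{R}}
\DeclareMathOperator{\tr}{tr}

\title{Paying Only for What Changes in\\ Non-stationary Linear Contextual Bandits}
\author{Claude}
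\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Standard regret bounds for piecewise stationary linear bandits charge every change as if all $d$ coordinates had to be learned again. With $\Gamma$ stationary periods in $T$ rounds, the best such bound is $\tO(d\sqrt{\Gamma T})$. We instead charge a change the number of coordinate vectors and earlier parameters needed to span the new parameter. If $\cC\le d\Gamma$ is the total charge, including $d$ for the first period, our algorithm has regret $\tO(\sqrt{d\,\cC\,T})$ with high probability. It knows nothing about the number, times, sizes or structure of the changes, and the arm pools may be any sequence fixed in advance. The bound holds for noise of known variance; for general sub-Gaussian noise there is an additive term that grows only polylogarithmically in $T$. We prove matching lower bounds, up to logarithmic factors, for sparse, recurring and low-rank changes. The algorithm is not computationally efficient.
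\end{abstract}

\section{Introduction}

A linear contextual bandit models a user by a vector $\theta\in\mathbb{R}^d$ and learns this vector from the feedback on the items it shows. Users change, and Wu, Iyer and Wang \cite{WIW18} therefore studied a vector that jumps at unknown times. For $\Gamma$ stationary periods of length at most $S_{\max}$, their algorithm dLinUCB has a regret bound of $\tO(d\,\Gamma\sqrt{S_{\max}})$, provided that every jump is large on a fixed portion of the arms and no period is too short. Wei and Luo \cite{WL21} later obtained $\tO(d\sqrt{\Gamma T})$ without these conditions when the arm pool is fixed.

Both algorithms answer a change by learning a new model from nothing. This cannot be avoided if the new parameter is unrelated to the old ones. Many changes are far simpler: a user loses interest in one topic, returns to an old habit, or blends two earlier tastes. A bound in terms of $\Gamma$ cannot distinguish such changes from complete replacements.

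In this work we show that a learner need only pay for what is new in each change, and that it need not know in advance what kind of changes will come. Let $\cC$ be the total novelty of the parameter sequence (Definition \ref{def:novelty}), so that $d+\Gamma-1\le\cC\le d\Gamma$. Let $\kappa\le d$ bound the dimension spanned by any one arm pool. In the noise model of \cite{WIW18}, our main result (Theorem \ref{thm:main}) is
\begin{equation}\label{eq:intro}
\Reg(T)=\tO\big(\sqrt{\kappa\,\cC\,T}\big),\qquad\text{where}\qquad
\sqrt{\kappa\,\cC\,T}\;\le\; d\sqrt{\Gamma T}\;\le\; d\,\Gamma\sqrt{S_{\max}} .
\end{equation}
For example, if every change alters at most $s$ coordinates, the regret is $\tO(\sqrt{\kappa(d+s\Gamma)T})$, and this is optimal up to logarithmic factors. With $\kappa=d$, a sequence of $d$ single-coordinate changes costs $\tO(d\sqrt T)$, which is the stationary rate. The bound of \cite{WL21} is $\tO(d^{3/2}\sqrt T)$ in this case.

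The difficulty is the exploration rate, whose correct value depends on the unknown $\cC$. Our algorithm has two levels. A base model predicts rewards and is kept across changes. A master tests whether the base model's total squared error has outgrown the current exploration budget. A single period may carry only a constant amount of this error, far below the noise in a $d$-dimensional fit, so the master does not try to detect single changes. It adds up centered quadratic statistics over many randomly chosen blocks of time. Over $N$ blocks the noise in the sum is of order $\sqrt{dN}\le d+N$. The dimension is thus paid once, and each block costs only a constant.

\section{Related Work}

For linear bandits with an unknown number of changes, the best bound we know of is the $\tO(d\sqrt{\Gamma T})$ of \cite{WL21}, which is proved for a fixed pool. For varying pools, Lee and Oh \cite{LO26} obtain $\tO(d^{2/3}\Gamma^{1/3}T^{2/3})$ by discounting, and Hu et al.\ \cite{HYZZ26} obtain the optimal exponents under a known drift budget. These two algorithms are efficient and allow the pools to react to the learner, which ours does not. None of these bounds decreases when the changes are sparse or repetitive.

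Several kinds of structured change have been studied one at a time. Recurrence was treated for experts by Bousquet and Warmuth \cite{BW02}, and for bandits in \cite{ZLDW19,DBZ20}. Qin et al.\ \cite{QMOCP22} and Khosravi and Huo \cite{KH26} study parameters in low-dimensional subspaces. Lazzaretto et al.\ \cite{LPP26} learn an invariant component from historical data. Under their additional assumptions, some of these methods depend less on $d$ than is possible for general pools. Min and Russo \cite{MR23} bound Bayesian regret through the entropy rate of the optimal arm under a known prior. Our Theorem \ref{thm:prior} is in a similar spirit, but it holds for each individual environment and adapts to that environment's code length.

Our base model follows the reduction from bandits to online regression \cite{FR20,FGMZ20}, with exponential weights \cite{Vovk01} as the regression method. If $\cC$ were known, that reduction and our counting argument (Lemma \ref{lem:prior}) would already give the rate in Eq \eqref{eq:intro}. Our main contribution is to remove this knowledge. Doing so is a model selection problem, and in general such problems have a polynomial price \cite{MZ21,ZN22}.

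The master also builds on earlier ideas. Random bursts of exploration at many time scales come from \cite{AGO19,CLLW19,WL21}. The closest architecture is that of Zhang \cite{Zhang26} for adversarial multi-armed bandits. It splits rounds at random between a main learner and tests on dyadic intervals, randomizes the intensity of the tests, and doubles a learning rate when their combined evidence is large. That a regression error can be estimated with fewer samples than the regression vector is well known \cite{KV18}, and Foster, Krishnamurthy and Luo \cite{FKL19} used this for model selection in stationary bandits with i.i.d.\ contexts. Our trimming step is a form of outlier removal \cite{DV04}.

\section{Methodology}

We first define the environment and its novelty. We then describe the algorithm and analyze its regret.

\subsection{Problem Setting and Formulation}

Let $\mathbb{B}$ be the Euclidean unit ball of $\mathbb{R}^d$. In round $t=1,\dots,T$ the learner sees a finite nonempty pool $\cA_t\subset\mathbb{B}$, chooses $x_t\in\cA_t$, and observes
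\[
r_t=x_t^\top\theta_t^*+\eta_t(x_t),\qquad \theta^*_t\in\mathbb{B}.
\]
Its regret is $\Reg(T)=\sum_{t}\big(\max_{x\in\cA_t}x^\top\theta_t^*-x_t^\top\theta_t^*\big)$. It knows $T$ and an integer $\kappa\in[1,d]$ with $\dim\operatorname{span}\cA_t\le\kappa$ for all $t$. One may always take $\kappa=d$, and $\kappa=\min\{K,d\}$ for pools of at most $K$ arms.

\begin{assumption}\label{ass}
The sequence $(\cA_t,\theta_t^*)_{t\le T}$ is fixed before the interaction. The noise families $\eta_t(\cdot)$ are independent across rounds and independent of the learner's randomness, and $\E e^{\lambda\eta_t(x)}\le e^{\lambda^2/2}$ for all $t$, $x$ and $\lambda\in\mathbb{R}$.
\end{assumption}

We say that \emph{the variance is known} if $\E\,\eta_t(x)^2=\sigma^2$ for all $t,x$ and the learner is given $\sigma$. This covers the model of \cite{WIW18}, where the noise is $N(0,\sigma^2)$ and the algorithm uses $\sigma$. If $\sigma>1$ in that model, divide the rewards by $\sigma$.

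A \emph{path} is a sequence $u=(u_1,\dots,u_T)\in\mathbb{B}^T$. Its \emph{periods} are the maximal intervals on which it is constant, and $\Gamma(u)$ is their number. Its distance from the environment is
\[
Z(u)=\sum_{t=1}^T\zeta_t^2,\qquad \zeta_t=\max_{x\in\cA_t}|x^\top(\theta_t^*-u_t)|.
\]

\begin{definition}[Novelty]\label{def:novelty}
Let $\vartheta_1,\vartheta_2,\dots$ be the values of $u$ on its successive periods, and let $\be_1,\dots,\be_d$ be the coordinate vectors. Put $c_1=d$. For $g\ge2$, let $c_g$ be the least positive integer such that $\vartheta_g$ is a linear combination of $c_g$ of the vectors $\be_1,\dots,\be_d,\vartheta_1,\dots,\vartheta_{g-1}$. The novelty of $u$ is $\cC(u)=\sum_{g\le\Gamma(u)}c_g$.
\end{definition}

\begin{remark}
A return to an earlier value costs $1$, a blend of two earlier values at most $2$, and a change of $s$ coordinates at most $s+1$. No change costs more than $d$. Different kinds of change may alternate freely, and the coefficients of the combinations are unrestricted.
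\end{remark}

\subsection{Audited Linear Bandit}

Given a confidence level $\delta\in(0,1)$, put
\[
H=\lceil\log_2T\rceil+3,\qquad \Lambda=\lceil C_0\ln(2dT/\delta)\rceil ,
\]
where $C_0$ is a sufficiently large absolute constant. The symbols $C$ and $\lesssim$ stand for absolute constants that do not depend on $C_0$. We may therefore assume that $\Lambda\ge2H$ and that $\Lambda$ exceeds any such constant. The notation $\tO$ hides powers of $\Lambda$.

Our algorithm, AuditLin, runs in epochs, each with an error budget $M$. The first $\Lambda$ epochs use $M=d$, the next $\Lambda$ use $M=2d$, then $M=4d$, and so on. An epoch ends when an alarm rings. We describe one epoch, starting in round $t_0$. In each round a fair coin decides between a \emph{learning round} and an \emph{audit round}. Algorithm \ref{alg} collects the steps.

\medskip\noindent\textbf{Base model.}
Let $\pi$ be a prior on a finite set of paths. The prediction in round $t$ is
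\begin{equation}\label{eq:base}
\hat\theta_t=\sum_{u}\pi_t(u)\,u_t,\qquad
\pi_t(u)\propto\pi(u)\exp\Big(-\tfrac14\sum_{s}(r_s-x_s^\top u_s)^2\Big),
\end{equation}
where $s$ ranges over the earlier learning rounds of the epoch. For each \emph{level} $j=0,\dots,H-1$ let
\[
\epsilon_j=2^j\sqrt{\kappa M/T},\qquad
\cA_{t,j}=\Big\{x\in\cA_t:\ x^\top\hat\theta_t\ge\max_{x'\in\cA_t}x'^\top\hat\theta_t-\epsilon_j\Big\}.
\]
Let $q_{t,j}$ be a distribution on $\cA_{t,j}$, chosen by a fixed rule, such that
\begin{equation}\label{eq:design}
\max_{x\in\cA_{t,j}}(x^\top h)^2\le2\kappa\,\E_{x\sim q_{t,j}}(x^\top h)^2\qquad\text{for all }h\in\mathbb{R}^d .
\end{equation}
Such a distribution exists by Theorem \ref{thm:tools}(a).

\medskip\noindent\textbf{Auditors.}
A dyadic interval is a set $\{(l-1)2^k+1,\dots,l2^k\}$ with integers $l\ge1$, $k\ge0$. There is one auditor for each integer triple $(j,i,k)$ with $0\le i\le j<H$, $k\ge0$ and $2^{i+k}\le T$. Let $Q\le H^3$ be their number. The \emph{blocks} of auditor $(j,i,k)$ are the dyadic intervals of length $2^k$ that meet $[t_0,T]$. Each block is \emph{open} independently with probability $2^{-i}$. When the auditor is called inside an open block, it samples from $q_{t,j}$ with probability $2^{i-j}$. Its average sampling rate is thus $2^{-j}$, while $i$ and $k$ determine how its samples cluster in time. For each sample it records
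\[
\phi_t=(x_t,\ x_t^\top\hat\theta_t)\in\mathbb{R}^{d+1},\qquad z_t=r_t-x_t^\top\hat\theta_t .
\]
The last coordinate of $\phi_t$ makes the mean of $z_t$ a fixed linear function of $\phi_t$ within a stationary period, even though $\hat\theta_t$ moves.

\begin{algorithm}[t]
\caption{One epoch of AuditLin}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Inputs:} first round $t_0$, budget $M$, prior $\pi$
\State \textbf{Initialize:} reset the base model, clear all records, and draw the open blocks
\For{$t=t_0$ to $T$}
\State Observe $\cA_t$, compute $\hat\theta_t$ by Eq \eqref{eq:base}, and toss a fair coin
\If{this is a learning round}
\State Draw level $j\ge1$ with probability $2^{-j-1}$, and level $0$ with the remaining probability
\State Play $x_t\sim q_{t,j}$ and pass $(x_t,r_t)$ to the base model
\Else
\State Call a uniformly random auditor $(j,i,k)$ and toss a coin with success probability $2^{i-j}$
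\If{its current block is open and the coin succeeds}
\State Play $x_t\sim q_{t,j}$; this auditor alone records $(\phi_t,z_t)$
\Else
\State Play an arm maximizing $x^\top\hat\theta_t$ and ignore the reward
\EndIf
\EndIf
\State End the epoch if the local or pooled alarm of some auditor rings
\EndFor
\end{algorithmic}
\end{algorithm}

\medskip\noindent\textbf{Alarms.}
Fix an auditor and a time $t$. For a set $G$ of rounds that it has recorded, let $\Phi_G$ have rows $\phi_s^\top$, $s\in G$, let $z_G=(z_s)_{s\in G}$, and put
\[
W_G=\Phi_G(\mathbf{I}+\Phi_G^\top\Phi_G)^{-1}\Phi_G^\top .
\]
Then $0\preceq W_G\preceq\mathbf{I}$, and $W_G$ has rank at most $d+1$. An interval used in place of $G$ stands for the auditor's records in that interval. Quadratic forms over an empty set are zero.

\smallskip\noindent$\bullet$ \textit{Local alarm.} For a dyadic interval $I\subseteq[t_0,t]$ let $V_I=\max\{0,\ z_I^\top W_Iz_I-\Lambda^2d\}$. The alarm rings if $\sum_IV_I>\Lambda^2M$, where the sum is over all such intervals of all lengths.

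\smallskip\noindent$\bullet$ \textit{Pooled alarm.} Let $N$ be the number of open blocks meeting $[t_0,t]$. For each of them we select a set $G_b$ of the records made so far in the block $b$. Let $\bW$ be the block diagonal matrix formed by the $W_{G_b}$, let $\bD$ be the diagonal part of $\bW$, and let $\bz$ stack the $z_{G_b}$. The alarm rings if $U>\Lambda^2(M+N)$, where $G_b$ and $U$ are defined in one of two ways.

The \emph{centered variant} is for known variance. Here $G_b$ contains all records in $b$, and
\[
U=\bz^\top\bW\bz-\sigma^2\tr\bW .
\]
The \emph{trimmed variant} needs only Assumption \ref{ass}. Start with all records in $b$. While some $s\in G_b$ has $(W_{G_b})_{ss}>1/d$, delete the earliest such $s$ and recompute $W_{G_b}$. Then put
\[
U=\bz^\top(\bW-\bD)\bz .
\]

\subsection{Regret Analysis}

We first bound the noise in the two statistics (Theorem \ref{thm:noise}). We then bound the regret for an arbitrary prior (Theorem \ref{thm:prior}), and finally choose the prior (Theorem \ref{thm:main}). Theorem \ref{thm:noise} and the lemmas are proved in the appendix.

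To analyze an epoch we condition on the history before it, which fixes $t_0$ and $M$. We let the epoch run until round $T$ with its alarms ignored. This extended run agrees with the real one up to and including the round of the first alarm. ``With high probability'' (w.h.p.)\ means outside an event of conditional probability at most $CT^4e^{-\Lambda}$. Since $Q\le 27T^3$, this allows a union bound over $O(T)$ events of probability $O(e^{-\Lambda})$ for each auditor.

Let $\cT$ be the set of audit rounds of the extended run. Let $\cG$ be the $\sigma$-field generated by $\cT$ and by the levels, arms and rewards of all its learning rounds. All $\hat\theta_t$ and $q_{t,j}$ are $\cG$-measurable. Conditioning on $\cG$ does not change the law of the auditors' random draws or of the noise in audit rounds. This is where we use that the environment is fixed in advance.

Write $m_t(x)=x^\top(\theta_t^*-\hat\theta_t)\in[-2,2]$, $m_t=m_t(x_t)$ and $\eta_t=\eta_t(x_t)$, so that $z_t=m_t+\eta_t$. Vectors such as $m_G$, $\eta_G$ and $\bmm$ are formed in the same way as $z_G$ and $\bz$.

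\begin{theorem}\label{thm:noise}
Let $\mu=0$ in the centered variant and $\mu=\bmm^\top\bD\bmm$ in the trimmed variant. W.h.p., for all auditors, all times and all dyadic $I\subseteq[t_0,T]$,
\begin{gather}
\eta_I^\top W_I\eta_I\le C\Lambda d,\label{eq:localnoise}\\
\tfrac12\bmm^\top\bW\bmm-\tfrac32\mu-C\Lambda(d+N)\ \le\ U\ \le\ \tfrac32\|\bmm\|^2+C\Lambda(d+N).\label{eq:poolnoise}
\end{gather}
\end{theorem}

The price of not knowing the variance will be
\[
Y(\Gamma)=\begin{cases}0&\text{in the centered variant,}\\ \min\{\kappa d^2\Gamma,\ \sqrt{\kappa d\Gamma T}\}&\text{in the trimmed variant.}\end{cases}
\]

\begin{theorem}\label{thm:prior}
Let Assumption \ref{ass} hold, and let the variance be known if the centered variant is used. Fix a path $u$ with $\pi(u)>0$, and write $L=\ln(1/\pi(u))$, $\Gamma=\Gamma(u)$, $Z=Z(u)$ and $Y=Y(\Gamma)$. With probability at least $1-\delta$, AuditLin satisfies
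\[
\Reg(T)\lesssim\Lambda^{12}\Big(\sqrt{\kappa T\,(d+\Lambda+\Gamma+L+Z)}+Y\Big).
\]
\end{theorem}

\begin{proof}
\textbf{Step 1: one round.}
Let $w_{t,j}=\max_{x\in\cA_{t,j}}|m_t(x)|$, which is nondecreasing in $j$. Call level $j$ \emph{wrong} in round $t$ if $w_{t,j}>\epsilon_j/2$. Let $v_t$ be the largest $\epsilon_j$ over the wrong levels, and let $v_t=0$ if there is none. Then $v_t<4$. Since $\epsilon_{H-1}\ge4$, the top level is never wrong and contains every arm. If $J$ is the highest wrong level, every $j\le J$ has $w_{t,j}\le w_{t,J+1}\le\epsilon_{J+1}/2=v_t$. Hence
\begin{equation}\label{eq:w}
w_{t,j}\le\max\{\epsilon_j/2,\ v_t\}\qquad\text{for all }j .
\end{equation}
Let $y=\max_{x\in\cA_t}x^\top\hat\theta_t$, let $x^*$ be an optimal arm, and let $j$ be the lowest level containing $x^*$. If $j\ge1$, then $x^{*\top}\hat\theta_t<y-\epsilon_j/2$, and Eq \eqref{eq:w} gives $x^{*\top}\theta_t^*\le y+v_t$. If $j=0$, it gives $x^{*\top}\theta_t^*\le y+\epsilon_0/2+v_t$.

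Let $j_t$ be the level from which $x_t$ is drawn, with $j_t=0$ for a greedy arm. Then $x_t^\top\theta_t^*\ge y-\frac32\epsilon_{j_t}-v_t$. So the regret of round $t$ is at most $2\epsilon_{j_t}+2v_t$.

\textbf{Step 2: one epoch.}
The value $v_t$ is determined before the fair coin of round $t$ is tossed. By the Azuma--Hoeffding inequality, w.h.p.\ for all $t$,
\[
\sum_{s=t_0}^tv_s\le2\sum_{s\in\cT,\,s\le t}v_s+4\sqrt{2T\Lambda}.
\]
Put $A=M+\Gamma+Z$. By Lemma \ref{lem:late}, w.h.p.\ the sum on the right is at most $\Lambda^{10}(\sqrt{\kappa TA}+Y)+4$ in the last round of the real epoch. Lemma \ref{lem:cost} bounds $\sum_t\epsilon_{j_t}$. So w.h.p.\ the regret of the epoch is at most $C\Lambda^{10}(\sqrt{\kappa TA}+Y)$. There are at most $T$ epochs, so this holds for all of them except with probability $CT^5e^{-\Lambda}\le\delta/2$.

\textbf{Step 3: the number of epochs.}
We may assume $L+Z\le T$, since otherwise the theorem follows from $\Reg(T)\le2T$. Let $M^*=256(L+Z+2\Lambda)$, and let $\bar M\le\max\{d,2M^*\}$ be the first budget that is at least $M^*$. By Lemma \ref{lem:early}, the probability that $\Lambda$ epochs with budget $\bar M$ all end in alarms is at most $2^{-\Lambda}\le\delta/2$. Otherwise no budget exceeds $\bar M$. Then at most $1+\log_2(2M^*)\le\Lambda$ budgets are used, and there are at most $\Lambda^2$ epochs. Summing the bound of Step 2 over them proves the theorem.
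\end{proof}

The next three lemmas concern the extended run of one epoch, in the notation above.

\begin{lemma}[Cost of exploration]\label{lem:cost}
W.h.p., each auditor $(j,i,k)$ has at most $2\Lambda T2^{-i-k}$ open blocks, and $\sum_{t=t_0}^T\epsilon_{j_t}\lesssim\Lambda^4\sqrt{\kappa MT}$.
\end{lemma}

\begin{lemma}[Early alarms]\label{lem:early}
If $M\ge256(L+Z+2\Lambda)$, then the probability that an alarm ever rings is at most $1/2$.
\end{lemma}

On average the auditors sample no more aggressively than the learning rounds. They therefore see little more error than the base model makes on its own data, and exponential weights keeps that error of order $L+Z+\Lambda$.

\begin{lemma}[Late alarms]\label{lem:late}
Let $t^*$ be the first $t$ such that $\sum_{s\in\cT,\,s\le t}v_s\ge\Lambda^{10}(\sqrt{\kappa TA}+Y)$. W.h.p., if $t^*$ exists, then some alarm condition holds in round $t^*$.
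\end{lemma}

This is the central lemma. Its threshold does not involve $L$. However poorly the base model predicts, an epoch with too small a budget is stopped before it costs more than $\tO(\sqrt{\kappa T(M+\Gamma+Z)}+Y)$.

\begin{remark}[The role of the prior]
Theorem \ref{thm:prior} applies to any encoding of paths. A path that can be written with $B$ bits, including at least one bit per period, has regret $\tO(\sqrt{\kappa T(d+B)})$ under the centered variant. The learner does not need to know $B$.
\end{remark}

We now choose one prior that serves all environments.

\begin{theorem}[Main theorem]\label{thm:main}
Under the conditions on the environment and the noise in Theorem \ref{thm:prior}, run AuditLin with the prior of Lemma \ref{lem:prior}. For every path $u\in\mathbb{B}^T$, with probability at least $1-\delta$,
\[
\Reg(T)\le\Lambda^{13}\Big(\sqrt{\kappa T\,\big(\cC(u)+Z(u)\big)}+Y(\Gamma(u))\Big).
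\]
In particular, the centered variant has $\Reg(T)\le\Lambda^{13}\sqrt{\kappa\,\cC(\theta^*)\,T}$ with probability at least $1-\delta$.
\end{theorem}

\begin{proof}
Apply Theorem \ref{thm:prior} to the path $\bar u$ of Lemma \ref{lem:prior}. Use $d+\Gamma(u)\le2\,\cC(u)$, the monotonicity of $Y$, and $C\Lambda^{12.5}\le\Lambda^{13}$. For the last claim take $u=\theta^*$.
\end{proof}

\begin{lemma}[A prior for novelty]\label{lem:prior}
There is a finitely supported prior $\pi$, depending only on $d$ and $T$, such that every path $u$ has a path $\bar u$ with
\[
\ln(1/\pi(\bar u))\le\Lambda\,\cC(u),\qquad\Gamma(\bar u)\le\Gamma(u),\qquad Z(\bar u)\le2Z(u)+2 .
\]
\end{lemma}

\begin{remark}[Comparison with earlier bounds]
Let $\Gamma=\Gamma(\theta^*)$. Both variants always have regret $\tO(\sqrt{\kappa d\Gamma T})$. For noise of constant scale, and up to logarithmic factors, they are thus never worse than the bounds of \cite{WIW18,WL21}. When $\Gamma\ge d$ and the changes have bounded novelty, the centered variant gains a further factor of order $\sqrt d$. So does the trimmed variant once $T\ge\kappa d^4\Gamma$. No lower bound on the size of a change or the length of a period is needed. Small changes can also be left out of $u$ and paid for through $Z(u)$.
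\end{remark}

\begin{remark}[Limitations]
The master runs in polynomial time, but Eq \eqref{eq:base} sums over exponentially many paths. The power of $\Lambda$ is larger than in earlier work, and we have not optimized it. For pools of $K$ arms our bound depends on $\min\{K,d\}$, so it does not subsume bounds that depend only on $\log K$, such as the one in \cite{HYZZ26}.
\end{remark}

\section{Evaluations}

Our evaluation is analytical, and we report no experiments. Table \ref{tab} specializes Theorem \ref{thm:main} to three classes of environments with at most $\Gamma$ periods. The bounds on $\cC$ in rows (a) and (b) are immediate from Definition \ref{def:novelty}. In row (c), at most $\ell$ periods enlarge the span of the earlier parameters, and every other period after the first costs at most $\ell$.

\begin{table}[h]
\centering
\caption{Regret of the centered variant. The same algorithm, with the same inputs, attains all three rows. The bound of \cite{WL21} is $\tO(d\sqrt{\Gamma T})$ in every row.}\label{tab}
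\medskip
\begin{tabular}{lll}
\toprule
Class & Novelty at most & Regret, up to logarithms\\
\midrule
(a) each change alters at most $s$ coordinates & $d+2s\Gamma$ & $\sqrt{\kappa T(d+s\Gamma)}$\\
(b) at most $P$ distinct parameters & $dP+\Gamma$ & $\sqrt{\kappa T(dP+\Gamma)}$\\
(c) parameters span at most $\ell$ dimensions & $2\ell d+\ell\Gamma$ & $\sqrt{\kappa T\ell(d+\Gamma)}$\\
\bottomrule
\end{tabular}
\end{table}

These rates cannot be improved, even by an algorithm that is told the class.

\begin{theorem}\label{thm:lower}
Let the noise be $N(0,1)$, let $1\le\kappa\le d$, and let $T\ge2d^2\Gamma$. Assume $1\le s\le d$ in row (a), $2\kappa\le P\le\Gamma$ in row (b), and $\kappa\le\ell\le\min\{d,\Gamma\}$ in row (c). For each row and each algorithm there is an environment in the class, with every pool spanning at most $\kappa$ dimensions, on which $\E\,\Reg(T)$ is at least a positive absolute constant times the last entry of the row.
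\end{theorem}

The proof is in the appendix. The case $s=d$ shows that $\sqrt{\kappa d\Gamma T}$ is the right worst-case rate. For smaller $s$, the cost of learning the user once and the cost of following the changes add under the square root.

\section{Conclusions \& Future Work}

We have bounded the regret of a piecewise stationary linear bandit by the novelty of its parameter sequence, with no prior knowledge of the changes. The method tests the accumulated error of a single model and never locates a change point.

Three questions remain open. The first is which kinds of structured change admit an efficient base model. The second is whether the term $Y$ is necessary when the variance is unknown. The third is whether $\kappa$ can be replaced by a finer measure of the geometry of the pools.

\section{Appendix}

\subsection{Additional Theorems}

\begin{theorem}[Standard tools]\label{thm:tools}\leavevmode
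\begin{enumerate}
\item[(a)] (Kiefer--Wolfowitz \cite{KW60}.) A finite nonempty set spanning at most $\kappa$ dimensions carries a distribution $q$ with $\max_x(x^\top h)^2\le\kappa\,\E_{x\sim q}(x^\top h)^2$ for all $h$.
\item[(b)] (Chernoff.) If $X$ is a sum of independent variables with values in $[0,B]$, then $\frac12\E X-B\Lambda\le X\le2\,\E X+B\Lambda$ with probability at least $1-2e^{-\Lambda}$.
\item[(c)] (Sub-Gaussian tails and Hanson--Wright \cite{RV13}.) Let $\xi$ have independent coordinates with $\E e^{\lambda\xi_s}\le e^{\lambda^2/2}$ for all $\lambda$. For a fixed vector $h$ and matrix $B$, with probability at least $1-4e^{-\Lambda}$,
\[
|h^\top\xi|\le\sqrt{2\Lambda}\,\|h\|,\qquad
|\xi^\top B\xi-\E\,\xi^\top B\xi|\le C\big(\sqrt\Lambda\,\|B\|_F+\Lambda\|B\|_{\mathrm{op}}\big).
\]
\item[(d)] (Warren \cite{Warren68}, in the form given in \cite{GJ95}.) If $p\ge c$, then $p$ real polynomials of degree at most $D$ in $c$ variables realize at most $(8eDp/c)^c$ sign vectors in $\{-,0,+\}^p$.
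\end{enumerate}
\end{theorem}

We also use that every integer interval in $[1,T]$ is a disjoint union of at most $2H$ dyadic intervals, and that a round lies in at most $H$ dyadic subintervals of $[1,T]$.

\begin{lemma}\label{lem:fit}
(a) If the path $u$ is constant on a set $G$ of recorded rounds, then
\[
m_G^\top W_Gm_G\ge\|m_G\|^2-\sum_{t\in G}\zeta_t^2-2 .
\]
(b) Trimming deletes at most $\Lambda d^2$ records from a block.
\end{lemma}

\begin{proof}
(a) The ridge regression identity states that $m_G^\top(\mathbf{I}-W_G)m_G=\min_h\{\|m_G-\Phi_Gh\|^2+\|h\|^2\}$. Take $h=(\vartheta,-1)$, where $\vartheta$ is the value of $u$ on $G$. Then $\|h\|^2\le2$ and $|m_t-\phi_t^\top h|=|x_t^\top(\theta_t^*-\vartheta)|\le\zeta_t$.

(b) Deleting $s$ from $G$ multiplies $\det(\mathbf{I}+\Phi_G^\top\Phi_G)$ by $1-(W_G)_{ss}\le e^{-1/d}$. This determinant stays in $[1,(1+2T)^{d+1}]$. So there are at most $d(d+1)\ln(1+2T)\le\Lambda d^2$ deletions.
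\end{proof}

\subsection{Proof of Theorems and Lemmas}

\begin{proof}[Proof of Theorem \ref{thm:noise}]
Condition on $\cG$ and on all the auditors' draws, including their arms. In the extended run, audit rewards affect neither these draws nor the trimming. So all the matrices and all $m_t$ are now fixed, and the recorded $\eta_t$ are independent and sub-Gaussian, with mean zero and variance at most $1$. Since $\tr W_I$ and $\|W_I\|_F^2$ are at most $d+1$, Theorem \ref{thm:tools}(c) gives Eq \eqref{eq:localnoise}.

Let $\bB=\bW$ in the centered variant and $\bB=\bW-\bD$ in the trimmed variant. In both cases
\[
U=\bmm^\top\bW\bmm-\mu+2\,\bmm^\top\bB\bet+\big(\bet^\top\bB\bet-\E\,\bet^\top\bB\bet\big).
\]
We have $0\preceq\bW,\bD\preceq\mathbf{I}$. Hence $\|\bB\|_{\mathrm{op}}\le1$ and $\|\bB\bmm\|^2\le2\bmm^\top\bW\bmm+2\mu$. Also $\|\bB\|_F^2\le\|\bW\|_F^2\le(d+1)N$. By Theorem \ref{thm:tools}(c), the last bracket is at most $C\Lambda(d+N)$ in absolute value, and
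\[
2|\bmm^\top\bB\bet|\le2\sqrt{2\Lambda}\,\|\bB\bmm\|\le\tfrac14\|\bB\bmm\|^2+8\Lambda\le\tfrac12(\bmm^\top\bW\bmm+\mu)+8\Lambda .
\]
This gives Eq \eqref{eq:poolnoise}. A union bound over auditors, times and intervals finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:cost}]
We apply Theorem \ref{thm:tools}(b) three times. Auditor $(j,i,k)$ has at most $2T2^{-k}$ blocks. W.h.p.\ at most $4T2^{-i-k}+\Lambda\le2\Lambda T2^{-i-k}$ of them are open, because $2^{i+k}\le T$.

Given such a set of open blocks, the auditor records rounds independently, and the expected number of its records is at most $2\Lambda T2^{-j}$. Since $2^j\le8T$, w.h.p.\ it makes at most $C\Lambda T2^{-j}$ records. The same bound holds for the number of learning rounds at level $j$.

Each of these $Q+H$ groups of rounds contributes at most $C\Lambda T\epsilon_0$ to $\sum_t\epsilon_{j_t}$, and greedy rounds contribute at most $T\epsilon_0$. Finally $T\epsilon_0=\sqrt{\kappa MT}$.
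\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:early}]
Let $E_t=\sum_j2^{-j}\,\E_{x\sim q_{t,j}}m_t(x)^2$. We first bound $\sum_tE_t$. For a path $u'$ put $\Delta_s(u')=x_s^\top(u_s'-\theta_s^*)$, and define
\[
\Psi_t=\sum_{u'}\pi(u')\exp\Big(\sum_s\big[\tfrac12\eta_s\Delta_s(u')-\tfrac14\Delta_s(u')^2\big]\Big),
\]
where $s$ ranges over the learning rounds in $[t_0,t]$. The terms of $\Psi_{t-1}$ are proportional to $\pi_t(u')$. Given the past, a learning round and its arm $x_t$, the mean of $\Psi_t/\Psi_{t-1}$ is at most
\[
\sum_{u'}\pi_t(u')e^{-\Delta_t(u')^2/8}\le1-\tfrac1{16}\sum_{u'}\pi_t(u')\Delta_t(u')^2\le1-\tfrac1{16}m_t^2 .
\]
Here we used $|\Delta_t|\le2$ and Jensen's inequality. A round is a learning round at level $j$ with probability at least $2^{-j-2}$. So, given only the past, the mean of $\Psi_t/\Psi_{t-1}$ is at most $1-E_t/64$. Thus $\Psi_t\exp(\sum_{s\le t}E_s/64)$ is a supermartingale starting at $1$. By Markov's inequality, $\sum_tE_t\le64(\Lambda-\ln\Psi_T)$ with probability at least $1-e^{-\Lambda}$.

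The process $\exp\big(\sum_s[-\frac12\eta_s\Delta_s(u)-\frac18\Delta_s(u)^2]\big)$ is also a supermartingale. Keeping only the term $u$ of $\Psi_T$ and using $|\Delta_s(u)|\le\zeta_s$, we get $-\ln\Psi_T\le L+\frac38Z+\Lambda$ with probability at least $1-e^{-\Lambda}$. Hence w.h.p.
\[
\sum_tE_t\le64(L+Z+2\Lambda)\le M/4 .
\]

Let $X$ be the sum of $m_t^2$ over the records of all auditors. Given $\cG$, auditor $(j,i,k)$ records a given audit round with probability $2^{-j}/Q$, so $\E[X\mid\cG]\le\sum_tE_t$. On the $\cG$-measurable event $\sum_tE_t\le M/4$, Markov's inequality gives $\Pr(X>M\mid\cG)\le1/4$.

Suppose that $X\le M$ and that the conclusions of Theorem \ref{thm:noise} hold. Then $z_I^\top W_Iz_I\le2\|m_I\|^2+C\Lambda d$, so $V_I\le2\|m_I\|^2$ and $\sum_IV_I\le2HM\le\Lambda^2M$. Since $d\le M$, we also have $U\le\frac32M+C\Lambda(d+N)\le\Lambda^2(M+N)$. So no alarm rings. The total failure probability is at most $1/4+CT^4e^{-\Lambda}\le1/2$.
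\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:late}]
Condition on $\cG$. This fixes all $v_t$ and $t^*$, which we assume to exist. We will find one auditor, determined by $\cG$, whose alarm rings w.h.p. All statistics are evaluated in round $t^*$. For an interval $I$ write $Z_I=\sum_{t\in I\cap[t_0,t^*]}\zeta_t^2$.

\textbf{Step 1: a family of similar intervals.}
Partition $[t_0,t^*]$ into at most $2H\Gamma$ dyadic intervals on each of which $u$ is constant. For such an interval $b$ and a level $j$, let $\beta_{b,j}$ be the number of audit rounds $t\in b$ with $v_t=\epsilon_j$. Then $\sum\beta_{b,j}\le T$ and $\sum\beta_{b,j}\epsilon_j\ge\Lambda^{10}(\sqrt{\kappa TA}+Y)$.

Discard the pairs $(b,j)$ with
\begin{equation}\label{eq:weak1}
\beta_{b,j}\epsilon_j^2\le\Lambda^6\kappa\max\{1,Z_b\}.
\end{equation}
By Cauchy--Schwarz, they contribute at most $\sqrt{T\Lambda^6\kappa H(2H\Gamma+Z)}\le\Lambda^4\sqrt{\kappa TA}$ to $\sum\beta_{b,j}\epsilon_j$. In the trimmed variant, also discard the pairs with
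\begin{equation}\label{eq:weak2}
\beta_{b,j}\epsilon_j^2\le\Lambda^6\kappa\min\{d,\ d^2\epsilon_j^2\}.
\end{equation}
There are at most $2H^2\Gamma$ pairs, so by Cauchy--Schwarz these contribute at most $\Lambda^4\sqrt{\kappa d\Gamma T}$. Each of them has $\beta_{b,j}\le\Lambda^6\kappa d^2$, and $v_t<4$, so they also contribute at most $2\Lambda^8\kappa d^2\Gamma$. Their contribution is therefore at most $2\Lambda^8Y$.

The remaining pairs contribute at least $\frac12\Lambda^{10}\sqrt{\kappa TA}$. Sort them into at most $H^3$ classes by $j$, by the length of $b$, and by $\lfloor\log_2\beta_{b,j}\rfloor$. The class with the largest contribution gives a level $j$, a number $\beta\ge1$, and a family $\cB$ of $n$ intervals of a common length $2^k$, such that $\beta\le\beta_{b,j}<2\beta$ for $b\in\cB$ and
\begin{equation}\label{eq:family}
n\beta\epsilon_j\ge\Lambda^7\sqrt{\kappa TA},\qquad n\beta\le n2^k\le T,\qquad n\le\Lambda A .
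\end{equation}

\textbf{Step 2: the auditor.}
Let $i$ be the largest integer in $[0,j]$ with $2^i\le\max\{1,n/(4\Lambda)\}$. Then $2^{i+k}\le n2^k\le T$, so auditor $(j,i,k)$ exists, and the members of $\cB$ are among its blocks. W.h.p.\ at least $n2^{-i}/4$ of them are open. This is certain if $i=0$, and otherwise follows from Theorem \ref{thm:tools}(b) because $n2^{-i}\ge4\Lambda$.

In an open block the auditor records each audit round independently with probability $\rho=2^{i-j}/Q$. Define the signal per block and the total signal by
\[
S=\rho\beta\epsilon_j^2/\kappa,\qquad\Sigma=n2^{-i}S .
\]
From Eq \eqref{eq:family}, $Q\le\Lambda^3$ and $2^{-j}\epsilon_j=\sqrt{\kappa M/T}$, we obtain
\begin{equation}\label{eq:sigma}
\Sigma=\frac{n\beta\epsilon_j\sqrt{\kappa M/T}}{Q\kappa}\ge\Lambda^4M,
\qquad
\Sigma=\frac{2^{-j}(n\beta\epsilon_j)^2}{n\beta\,Q\kappa}\ge\Lambda^{11}\,\frac{2^{-j}TA}{n\beta}.
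\end{equation}
If $i<j$, the maximality of $i$ gives $n2^{-i}<8\Lambda$, so $S\ge\Lambda^3M/8\ge\Lambda^3d/8$. If $i=j$, the failure of Eq \eqref{eq:weak1} gives $S\ge\Lambda^3/2$. Thus $S\ge\Lambda^3/8$ in all cases. The failure of Eq \eqref{eq:weak1} also gives $\rho Z_b\le2S/\Lambda^6$ for $b\in\cB$.

\textbf{Step 3: the signal in an open block.}
Call an audit round \emph{marked} if $v_t=\epsilon_j$. In a marked round $\epsilon_j/2<w_{t,j}\le\epsilon_j$, by the definition of $v_t$ and Eq \eqref{eq:w}. So Eq \eqref{eq:design} gives $\E_{x\sim q_{t,j}}m_t(x)^2\ge\epsilon_j^2/(8\kappa)$, and every marked record has $m_t^2\le\epsilon_j^2$.

Condition also on the open blocks. For an open $b\in\cB$, the sum of $m_t^2$ over its marked records has mean at least $S/8$, and the sum of $\zeta_t^2$ over all its records has mean at most $2S/\Lambda^6$. By Theorem \ref{thm:tools}(b) with $B=4$, and since $S\ge\Lambda^3/8$, w.h.p.\ every open $b\in\cB$ satisfies
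\begin{equation}\label{eq:signal}
\sum_{\text{marked records in }b}m_t^2\ge\frac S{20},\qquad
2+\sum_{\text{records in }b}\zeta_t^2\le\frac S{100}.
\end{equation}
From now on we work on these events and on those of Theorem \ref{thm:noise} and Lemma \ref{lem:cost}.

\textbf{Step 4: if $S\ge\Lambda^3d/8$, the local alarm rings.}
For an open $b\in\cB$, Lemma \ref{lem:fit}(a) and Eq \eqref{eq:signal} give $m_b^\top W_bm_b\ge S/25$. Hence
\[
z_b^\top W_bz_b\ge\tfrac12m_b^\top W_bm_b-\eta_b^\top W_b\eta_b\ge S/50-C\Lambda d,
\]
and $V_b\ge S/100$. Summing over the open members of $\cB$ gives $\sum_IV_I\ge\Sigma/400>\Lambda^2M$.

\textbf{Step 5: if $S<\Lambda^3d/8$, we pool the blocks.}
In this case $i=j$ by Step 2. Eqs \eqref{eq:family} and \eqref{eq:sigma} and Lemma \ref{lem:cost} give
\begin{equation}\label{eq:three}
\Sigma\ge\Lambda^4M,\qquad\Sigma\ge\Lambda^{11}2^{-j}A,\qquad\Sigma\ge\Lambda^{10}T2^{-j-k}\ge\Lambda^9N/2 .
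\end{equation}
In the trimmed variant, the failure of Eq \eqref{eq:weak2} gives $S\ge\frac12\Lambda^3\min\{d,d^2\epsilon_j^2\}$. As $S<\Lambda^3d/8$, this forces $S\ge\frac12\Lambda^3d^2\epsilon_j^2$. By Lemma \ref{lem:fit}(b), trimming then lowers the first sum in Eq \eqref{eq:signal} by at most $\Lambda d^2\epsilon_j^2\le2S/\Lambda^2$.

In both variants, Lemma \ref{lem:fit}(a) therefore gives $m_{G_b}^\top W_{G_b}m_{G_b}\ge S/50$ for each open $b\in\cB$. The other blocks contribute nonnegative terms, so $\bmm^\top\bW\bmm\ge\Sigma/200$. By Eq \eqref{eq:poolnoise},
\[
U\ge\Sigma/400-\tfrac32\mu-C\Lambda(d+N).
\]
By Eq \eqref{eq:three}, both $\Lambda(d+N)$ and $\Lambda^2(M+N)$ are at most $C\Sigma/\Lambda^2$. So the pooled alarm rings provided that $\mu\lesssim\Sigma/\Lambda^2$. This settles the centered variant, where $\mu=0$.

\textbf{Step 6: the bias $\mu$ in the trimmed variant.}
We may assume $\sum_IV_I\le\Lambda^2M$, since otherwise the local alarm rings. For any block $b$ meeting $[t_0,t^*]$, let $\gamma_b$ be the number of changes of $u$ between consecutive rounds of $b\cap[t_0,t^*]$. Split $b\cap[t_0,t^*]$ into a family $\mathcal{I}_b$ of at most $\Lambda(\gamma_b+1)$ dyadic intervals on which $u$ is constant. For $I\in\mathcal{I}_b$, Lemma \ref{lem:fit}(a) and Eq \eqref{eq:localnoise} give
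\[
\|m_I\|^2\le2z_I^\top W_Iz_I+2\eta_I^\top W_I\eta_I+Z_I+2\le2V_I+3\Lambda^2d+Z_I .
\]
An open block contributes $\mu_b=\sum_{t\in G_b}(W_{G_b})_{tt}\,m_t^2$ to $\mu$. Trimming ensures $\mu_b\le\|m_b\|^2/d$, and we also have $\mu_b\le4\tr W_{G_b}\le8d$. Therefore
\[
\mu_b\le2\sum_{I\in\mathcal{I}_b}V_I+3\Lambda^3+y_b,\qquad y_b=\min\{8d,\ 3\Lambda^3\gamma_b+Z_b\}.
\]
The numbers $y_b$ are determined by $\cG$, and their sum over all blocks is at most $3\Lambda^3A$. Given $\cG$ alone, the blocks are open independently with probability $2^{-j}$. By Theorem \ref{thm:tools}(b), w.h.p.\ the sum of $y_b$ over the open blocks is at most $6\Lambda^32^{-j}A+8\Lambda d$. On this event, Eq \eqref{eq:three} gives
\[
\mu\le2\Lambda^2M+3\Lambda^3N+6\Lambda^32^{-j}A+8\Lambda d\lesssim\Sigma/\Lambda^2 ,
\]
as required.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:prior}]
Obtain $\bar u$ by rounding each coordinate of each $u_t$ toward zero to a multiple of $1/(dT)$. Then $\bar u$ is a path, $\Gamma(\bar u)\le\Gamma(u)$, and $\|\bar u_t-u_t\|\le1/T$. The last inequality gives $Z(\bar u)\le2Z(u)+2$.

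For $c\le dT$ let $\cU_c=\{\bar u:\cC(u)=c\}$. We count this set by sign vectors, since the coefficients in Definition \ref{def:novelty} may be arbitrarily large. The \emph{pattern} of $u$ is a list of $c$ pairs. For each period $g$ it has $c_g$ pairs, each giving the first round of the period and the name of one spanning vector. A name is a coordinate or the index of an earlier period, and the first period uses all $d$ coordinates. There are at most $(T(d+T))^c$ patterns.

Fix a pattern and regard the $c$ coefficients of the linear combinations as variables. By induction on $g$, each coordinate of $\vartheta_g$ is a polynomial of degree at most $g\le T$ in these variables. The path $\bar u$ is determined by the signs of $u_{t,l}-y$, where $t\le T$, $l\le d$, and $y\in[-1,1]$ is a multiple of $1/(dT)$. These are $p=dT(2dT+1)\ge c$ polynomials. By Theorem \ref{thm:tools}(d),
\[
|\cU_c|\le\big(T(d+T)\cdot8eTp\big)^c\le e^{\Lambda c/2}.
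\]
Let $\pi$ be the equal mixture of the uniform distributions on the nonempty sets $\cU_c$. Then $\ln(1/\pi(\bar u))\le\ln(dT)+\Lambda\,\cC(u)/2\le\Lambda\,\cC(u)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
\textbf{Step 1: one period.}
We adapt the multi-task construction of \cite[Chapter 24]{LS20}. Let $1\le a\le d$ and $n\ge d^2$. We construct $n$ pools, each spanning at most $\kappa$ dimensions, and a random parameter in $\mathbb{B}$, on which every algorithm has expected regret at least $\sqrt{\kappa an}/16$. The parameter will have at most $a$ nonzero coordinates, all among the first $\max\{a,\kappa\}$. For $a=1$ it will take $2\kappa$ values.

Suppose first that $a\le\kappa$. Put $k=\lfloor\kappa/a\rfloor$, $F=\{\pm\be_1,\dots,\pm\be_k\}\subset\mathbb{R}^k$ and $\nu=\frac12\sqrt{k/n}$. On the first $ak$ coordinates take
\[
\cA_t=\{a^{-1/2}(y_1,\dots,y_a):y_l\in F\},\qquad\theta=\nu\sqrt a\,(y_1^*,\dots,y_a^*),
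\]
with the $y_l^*$ independent and uniform on $F$. Then $\|\theta\|^2\le\kappa a/(4n)\le1$. In each round, every $l$ with $y_l\ne y_l^*$ adds at least $\nu$ to the regret.

Fix $l$ and the other components of $\theta$. Let $\mathbb{P}_y$ be the law of the interaction when $y_l^*=y$, and $\mathbb{P}_0$ its law when $y_l^*$ is replaced by $0$. Let $n_y$ count the rounds with $y_l=y$. Then $\mathrm{KL}(\mathbb{P}_0\|\mathbb{P}_y)=\frac12\nu^2\,\E_0[n_y+n_{-y}]$, whose average over $y\in F$ is $\nu^2n/(2k)=1/8$. By Pinsker's and Jensen's inequalities, the average of $\E_y n_y$ is at most $n/(2k)+n/4\le3n/4$. So the expected regret is at least $a\nu n/4=a\sqrt{kn}/8\ge\sqrt{\kappa an}/16$.

If $a>\kappa$, let $h=\lfloor a/\kappa\rfloor$ and $n'=\lfloor n/h\rfloor\ge n/(2h)$. Place $h$ independent copies of the instance with sparsity $\kappa$ and horizon $n'$ on disjoint groups of $\kappa$ coordinates, and show their pools one copy after another. Leftover rounds have the pool $\{0\}$. The combined parameter has squared norm at most $h\kappa^2/(4n')\le d^2/(2n)\le1$. Observations from earlier copies are independent of the current copy's parameter, so the expected regret is at least $h\kappa\sqrt{n'}/8\ge\sqrt{\kappa an}/16$.

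\textbf{Step 2: many periods.}
For $g\le\Gamma$ let $n=\lfloor T/g\rfloor-1\ge\max\{d^2,T/(3g)\}$. Run $g$ independent instances from Step 1 in succession. The expected regret is at least $g\sqrt{\kappa an}/16\ge\sqrt{\kappa agT}/28$, so some realization of the parameters has at least this regret. At least $g$ rounds are spare, and we give them the pool $\{0\}$. Unless stated otherwise, they come last and keep the last parameter.

For row (a), use $(a,g)=(d,1)$ and $(a,g)=(s,\lceil\Gamma/2\rceil)$. In the second case insert a spare round with parameter $0$ between successive instances. Each change then alters at most $s$ coordinates, and there are at most $2g-1\le\Gamma$ periods.

For row (b), use $(d,P)$ and $(1,\Gamma)$. The second choice has at most $2\kappa\le P$ distinct parameters.

For row (c), use $(d,\ell)$ and $(\ell,\Gamma)$. The second choice is supported on the first $\ell$ coordinates, because $\kappa\le\ell$.

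In each row, the larger of the two lower bounds is at least an absolute constant times the rate in Table \ref{tab}.
\end{proof}

\end{document}
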